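# How Much Correlation Can LIME Tolerate? Sharp Limits for Explaining a Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garreau and von Luxburg proved that tabular LIME explains a linear model by coefficients proportional to its gradient, provided that the features are sampled as independent Gaussians. We study how far this guarantee extends to correlated Gaussians. It already fails for the model $f(x)=x_1$: in dimension $d$, correlations of size $3d^{-1/4}$ make LIME rank $x_1$ first with the wrong sign. We find the smallest correlation at which the sign can be lost. It has order $d^{-1/3}$ for quartile bins, and it is asymptotic to $((3\pi-7)/d)^{1/4}$ for median bins. At the other extreme, nearly identical features share the credit for a prediction in proportions that do not depend on the model. We compute these proportions and show that their exact range is $(-1/\sqrt2,\,1/2]$.

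## 1 Introduction

### 1.1 Interpretability with dependent features

LIME (Ribeiro et al., 2016) explains a prediction by fitting a linear surrogate to the model on artificial examples. A basic test for such a method is whether it describes a linear model correctly. Garreau and von Luxburg (2020a) showed that tabular LIME passes this test: each coefficient is proportional to the corresponding partial derivative, and unused features receive zero.

Their examples come from an isotropic Gaussian. They observe that one would ideally sample from the distribution of the data, and they list non-isotropic sampling and other distances as directions for extension. The question has since gained practical weight. Independent sampling creates unrealistic examples (Burger, 2026), which an adversary can exploit (Slack et al., 2020). The obvious repair is to give the Gaussian the covariance of the data. We ask what this repair does to the guarantee.

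### 1.2 Contributions

We keep the algorithm of Garreau and von Luxburg (2020a) and change only the covariance of the examples. We obtain the following results.

1. **Vanishing correlations can reverse the explanation** of $f(x)=x_1$, at typical instances of a one-factor Gaussian distribution.
2. We determine the **critical correlation** for bandwidths of the default order or larger. Below it, the sign is correct for every covariance. We find its order for quartile bins and its exact constant for median bins.
3. For strongly correlated features, the **direction of the explanation does not depend on the model**. This holds at every bandwidth and for every Lipschitz model.
4. In that regime, the share of one feature has the **exact range** $(-1/\sqrt2,1/2]$.

Section 2 fixes the setting and Section 3 states the results. Section 4 discusses them and Section 5 outlines the proofs. Complete proofs are in the supplementary material.

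## 2 LIME: Outline and notation

### 2.1 Intuition

Tabular LIME replaces each feature by one bit, which records whether the feature lies in the same quantile bin as in the instance to explain. Without this step, least squares would recover a linear model exactly under any nondegenerate covariance.

One bit is a poor description of $x_1$. If many features are slightly correlated with $x_1$, an average of their bits describes it much better, up to a small nonlinear distortion. The surrogate then predicts with this average, and it can use the bit of $x_1$ to cancel the distortion. The sign needed for the cancellation may be opposite to the effect of $x_1$ on the model.

### 2.2 Implementation choices and notation

**Sampling.** Examples are drawn independently from $\mathcal N(0,C)$, where $C$ is a $d\times d$ correlation matrix, positive definite unless stated otherwise. We write
$$\rho(C):=\max_{j\ne k}|C_{jk}|.$$

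**Discretization.** Each axis is cut into $p$ bins $[a,b)$ at the quantiles of $\mathcal N(0,1)$. The default is $p=4$, and $p=2$ is the split at the median. Let $\xi$ be the instance to explain and $I_j$ the bin containing $\xi_j$. The interpretable features are $z_j:=\mathbf 1\{x_j\in I_j\}$.

**Weights.** An example $x$ has weight $\omega(x):=\exp(-\|x-\xi\|^2/(2\nu^2))$, with bandwidth $\nu\in(0,\infty]$. Let $Q$ be the probability measure obtained by reweighting $\mathcal N(0,C)$ by $\omega$.

**Interpretable model.** LIME regresses $f(x)$ on $(1,z)$ by weighted least squares. By the law of large numbers, the coefficients of $z$ converge almost surely, as the number of examples grows, to
$$\beta:=\operatorname{Cov}_Q(z)^{-1}\operatorname{Cov}_Q(z,f(x)).$$
The inverse exists because $Q$ charges every value of $z\in\{0,1\}^d$. All our statements concern $\beta$, so more examples cannot remove the effects we describe.

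### 2.3 Related work

**Theory of LIME.** Garreau and von Luxburg (2020b) treat the default weights, general bins and nonlinear models, still with independent features. Agarwal et al. (2021) analyze LIME without discretization, and Tan et al. (2023) study convergence under other samplers. We know of no earlier guarantee on the sign of discretized LIME under dependent sampling in high dimension.

**Correlated features.** Wilming et al. (2023) show, in dimension two, that many explanation methods highlight suppressor variables. Caraker et al. (2026) study the instability of rankings across retrained models under collinearity. In our setting the model is fixed and may use a single feature.

The closest antecedent comes from psychometrics. Maxwell and Delaney (1993) and Vargha et al. (1996) show that dichotomizing two correlated predictors can give a spurious effect to the irrelevant one. We study the loss of the sign of the relevant predictor, and the dependence of this loss on the dimension.

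**Distance geometry.** The weights in Theorem 3.3 are the maximal-energy signed measure of a finite set (Alexander and Stolarsky, 1974; Nickolas and Wolf, 2009). They also arise in the theory of magnitude (Roff and Willerton, 2026). To our knowledge, both their connection with LIME and the range in Theorem 3.4 are new.

## 3 Coefficients of the surrogate model under correlation

For the first two results, fix $L\ge2$ and consider the following assumptions.

**H1.** The model is $f(x)=x_1$, and $\xi_1$ lies in the top bin.

**H2.** We have $\nu\ge\sqrt d/L$ and $\|\xi\|\le L\sqrt d$.

Under H1 the correct sign is unambiguous, since leaving the top bin always lowers the prediction. For $C=\mathrm I$, LIME indeed gives $\beta_1>0$ and $\beta_k=0$ for $k\ge2$, at every bandwidth. Assumption H2 covers the order $\sqrt d$ of the default bandwidth (Garreau and von Luxburg, 2020b).

Our main example is the one-factor distribution
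$$x_k=\rho x_1+\sqrt{1-\rho^2}\,g_k\qquad(2\le k\le d),\tag{3.1}$$
where $x_1,g_2,\dots,g_d$ are independent standard Gaussians.

**Theorem 3.1 (Weak correlations reverse the explanation).** *Let $p=4$, $f(x)=x_1$ and $\nu\ge\sqrt d/L$. Let $C$ be given by (3.1) with $\rho=3d^{-1/4}$. Draw $\xi$ from $\mathcal N(0,C)$, conditionally on $\xi_1$ lying in the top bin. Then, with probability tending to one as $d\to\infty$,*
$$\beta_1\le-c\,d^{-1/2}\qquad\text{and}\qquad\max_{k\ge2}|\beta_k|\le c'\,d^{-3/4},$$
*where $c,c'>0$ depend only on $L$.*

The user is thus told that the large value of $x_1$ is by far the most important feature, and that it lowers the prediction. To measure how much correlation a wrong sign requires, define
$$\rho_*(\xi,\nu):=\inf\{\rho(C):\ \beta_1\le0\}.$$

**Theorem 3.2 (Critical correlation).** *The following hold uniformly over all $(\xi,\nu)$ satisfying H1 and H2.*

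*(i) If $p=4$, there are $c,c'>0$, depending only on $L$, such that for all large $d$,*
$$c\,d^{-1/3}\le\rho_*(\xi,\nu)\le c'\,d^{-1/3}.$$

*(ii) If $p=2$, then as $d\to\infty$,*
$$\rho_*(\xi,\nu)=(1+o(1))\left(\frac{3\pi-7}{d}\right)^{1/4}.$$
*In this case a single matrix $C$ for each $d$ gives the upper bound for all $(\xi,\nu)$ simultaneously.*

We turn to strong correlations. Fix $d\ge2$ and distinct points $u_1,\dots,u_d$ of a Euclidean space. For small $\varepsilon>0$, set
$$x_j=\sqrt{1-\varepsilon^2\|u_j\|^2}\;h+\varepsilon\langle u_j,g\rangle,\tag{3.2}$$
where $h$ is a standard Gaussian variable and $g$ is an independent standard Gaussian vector. Here $C$ may be singular. Let $w\in\mathbb R^d$ be defined by
$$\sum_kw_k=1,\qquad\sum_k\|u_j-u_k\|\,w_k\ \text{ does not depend on } j.\tag{3.3}$$
This system has exactly one solution (Section 10).

**Theorem 3.3 (Strong correlations erase the model).** *Let $p\ge2$ and $\nu\in(0,\infty]$, and let $f$ be Lipschitz. Sample according to (3.2), and suppose that $\xi\to(t,\dots,t)$ as $\varepsilon\to0$, with $t$ in the interior of a bin $I$. Then $\beta$ is well defined for small $\varepsilon$, and*
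$$\beta\to B\,w,\qquad B:=\mathbb E_\psi[f(h,\dots,h)\mid h\in I]-\mathbb E_\psi[f(h,\dots,h)\mid h\notin I],$$
*where $\psi$ is the density proportional to $\exp(-h^2/2-d(h-t)^2/(2\nu^2))$.*

An instance drawn from (3.2) satisfies the condition on $\xi$ almost surely. The scalar $B$ is the total credit given to the features, and $w_j$ is the share of feature $j$.

**Theorem 3.4 (Exact range of the shares).** *For every $d\ge2$ and all distinct points $u_1,\dots,u_d$, in any dimension,*
$$-\frac1{\sqrt2}<w_j\le\frac12\qquad(1\le j\le d).$$
*Every value in this interval occurs.*

## 4 Consequences of the main results

**No dimension-free extension.** By Theorem 3.2, no fixed positive bound on the pairwise correlations preserves the guarantee of Garreau and von Luxburg (2020a) in all dimensions. This is so even if one only asks for the sign of the single feature that the model uses. The lower bounds in the theorem say how much dependence this weaker guarantee does tolerate.

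**Small examples.** Take (3.1) with $N=d-1$ unused features, $p=2$ and $\nu=\infty$, under H1. Since $\mathbb E[\operatorname{sign}x_j\operatorname{sign}x_k]=\frac2\pi\arcsin C_{jk}$, symmetry reduces the normal equations to two equations. They show that $\beta_1$ has the sign of
$$\frac\pi2+(N-1)\arcsin\rho^2-N\rho\arcsin\rho .$$
The sign is wrong with 10 unused features at $\rho=0.9$, and with 145 at $\rho=0.5$. As $\rho\to0$, the change occurs at $N\rho^4\sim3\pi$. The one-factor distribution therefore has the optimal exponent for $p=2$, but not the optimal constant.

As $\rho\to1$, (3.1) is the case of (3.2) in which $u_1=0$ and $u_2,\dots,u_d$ are orthonormal. Solving (3.3) gives
$$w_1=\frac{\sqrt2-(\sqrt2-1)N}{\sqrt2+(2-\sqrt2)N},\qquad w_k=\frac1{\sqrt2+(2-\sqrt2)N}\quad(k\ge2).\tag{4.1}$$
Four sufficiently close noisy copies of $x_1$ thus reverse its sign, at any given bandwidth. With six copies, the reversed coefficient is also the largest in absolute value.

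**Explanations that ignore the model.** In Theorem 3.3, the $d$ models $x\mapsto x_j$ all receive the same limiting explanation. For three collinear points, $w=(\frac12,0,\frac12)$. The model that uses only the middle feature is then explained entirely by the two features it ignores. Unlike the switch-off found by Garreau and von Luxburg (2020a), this needs no special bandwidth.

**Other distances.** The reversal also occurs with independent sampling and a Mahalanobis distance. Take $f(x)=x_1$ and $p=2$, sample from $\mathcal N(0,\mathrm I)$, and use the weights
$$\exp\left(-\tfrac12(x-\xi)^\top(aC^{-1}-\mathrm I)(x-\xi)\right),\qquad a>\lambda_{\max}(C).$$
At $\xi=0$ we have $Q=\mathcal N(0,C/a)$, so $\beta$ is $a^{-1/2}$ times the unweighted explanation under $\mathcal N(0,C)$. By (4.1), $\beta_1<0$ is possible in dimension five. By continuity, it persists for nearby $\xi$ with positive coordinates.

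**Limitations.** The default implementation samples features independently, and our results do not describe it. They describe the price of making its sampling more realistic. In Theorem 3.1 the reversed coefficient dominates the others, but it is small in absolute terms. In Theorem 3.2(i) the bad covariance depends on the bins of $\xi$. For quartile bins and typical instances of a fixed distribution, we only locate the threshold between the orders $d^{-1/3}$ and $d^{-1/4}$.

## 5 Outline of the proofs

**Reduction to one residual.** Let $e$ be the error made when predicting $x_1$ linearly from $z_2,\dots,z_d$. Then $\beta_1$ has the sign of $\operatorname{Cov}_Q(e,z_1)$, which we expand in Hermite polynomials. The first term is positive and proportional to the variance of $e$. The others come from the nonlinear distortion.

**The two exponents.** With correlations of size $\rho$, the first term can be made as small as $1/(d\rho^2)$. For quartile bins the quadratic term can have order $\rho$, and the two balance when $d\rho^3\asymp1$. For median bins, symmetry leaves the cubic term, of order $\rho^2$, and the balance becomes $d\rho^4\asymp1$. At typical instances of (3.1), the leading quadratic contributions of opposite quartiles cancel.

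**The constant.** Hermite components of degree at least five behave like independent noise, whatever $C$ is. This diagonal effect is familiar from kernel random matrices (El Karoui, 2010), and it gives the lower bound. To match it, we cancel the noise in degrees one and three using the triangle-free graphs of Alon (1994).

**Strong correlations.** Features at distance $\varepsilon$ in $L^2$ have bits at squared distance of order $\varepsilon$. This puts the distance matrix of the $u_j$ into the normal equations. Theorem 3.4 follows from an identity relating the associated Gram matrix to its entrywise square.

## 6 Conclusion and future directions

The guarantee for linear models tolerates only correlations that vanish with the dimension, and we have found the rate for a one-feature model. For nearly identical features, the allocation of credit is decided by the covariance alone.

We leave open the typical-instance threshold for quartile bins, the constant in Theorem 3.2(i), and the critical correlation for bandwidths much smaller than $\sqrt d$.

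---

# Supplementary material

Sections 7 and 8 prepare the analysis of weak correlations. Section 9 proves Theorems 3.1 and 3.2, and Section 10 proves Theorems 3.3 and 3.4. Section 11 collects the Hermite coefficients and the external results.

## 7 Setting

Throughout Sections 7 to 9, we assume $p\in\{2,4\}$, H1, H2, and
$$\rho(C)\le\rho,\qquad d^{-1/2}\le\rho\le3d^{-1/4}.$$
The symbols $O$ and $o$ refer to $d\to\infty$. They are uniform in $\rho,C,\xi,\nu$ and in the feature indices.

Completing the square gives $Q=\mathcal N(m,S)$, where
$$m=C(C+\nu^2\mathrm I)^{-1}\xi,\qquad S=C-C(C+\nu^2\mathrm I)^{-1}C\preceq C .$$
For $\nu=\infty$, read $m=0$ and $S=C$. Set $s_j:=\sqrt{S_{jj}}$ and $y_j:=(x_j-m_j)/s_j$. Let $r_{jk}$ be the correlation of $y_j$ and $y_k$ under $Q$, and write $r_k:=r_{1k}$. Inner products and norms of random variables are those of $L^2(Q)$.

Let $H_n$ be the orthonormal Hermite polynomials, and let $\gamma_n(I)$ be the $n$th Hermite coefficient of $\mathbf 1_I$. Then
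$$\bar z_j:=z_j-\mathbb E_Qz_j=\sum_{n\ge1}\gamma_{j,n}H_n(y_j),\qquad\gamma_{j,n}:=\gamma_n\big((I_j-m_j)/s_j\big).$$

**Lemma 7.1 (Effect of the weights).** *We have $s_j=1+O(\rho^2)$ and $r_{jk}=C_{jk}+O(\rho^2)$. For $n\le4$,*
$$\gamma_{j,n}=\gamma_n(I_j)+O(\rho),\qquad\|\bar z_j\|^2=\frac{p-1}{p^2}+O(\rho).$$
*If the $j$th column of $C$ has norm $O(1)$, the last two errors are $O(d^{-1/2})$.*

*Proof.* Let $c_j$ be the norm of the $j$th column, so that $c_j^2\le1+d\rho^2\le2d\rho^2$. The operator norm of $(C+\nu^2\mathrm I)^{-1}$ is at most $L^2/d$. Hence
$$|S_{jk}-C_{jk}|\le L^2c_jc_k/d,\qquad|m_j|\le L^3c_j/\sqrt d .$$
This gives the first two claims. The finite endpoints of $(I_j-m_j)/s_j$ differ from those of $I_j$ by $O(|m_j|+|s_j-1|)$. The remaining quantities are smooth functions of these endpoints. ∎

## 8 The residual of the regression

Let $P$ be the orthogonal projection onto the span of $1,z_2,\dots,z_d$. Write
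$$e:=y_1-Py_1=y_1-\sum_{k\ge2}b_k\bar z_k,\qquad e_n:=\langle e,H_n(y_1)\rangle,\qquad T:=\sqrt d\,\|b\|.$$
Note that $e_1=\|e\|^2$ and $\sum_k|b_k|\le T$. By Mehler's formula (11.1),
$$1-e_1=\sum_{k\ge2}b_k\gamma_{k,1}r_k,\qquad e_n=-\sum_{k\ge2}b_k\gamma_{k,n}r_k^n\quad(n\ge2).\tag{8.1}$$
The partial regression (Frisch–Waugh–Lovell) formula gives
$$\beta_1=\frac{\langle x_1,z_1-Pz_1\rangle}{\|z_1-Pz_1\|^2}=\frac{s_1\Delta}{\|z_1-Pz_1\|^2},\qquad\Delta:=\langle e,z_1\rangle=\sum_{n\ge1}\gamma_{1,n}e_n.\tag{8.2}$$
Thus $\beta_1$ has the sign of $\Delta$.

For any vector $a=(a_k)_{k\ge2}$, Mehler's formula also gives $\|y_1-\sum_ka_k\bar z_k\|^2=\sum_{n\ge1}R_n(a)$, with the nonnegative terms
$$R_1(a):=\Big\|y_1-\sum_ka_k\gamma_{k,1}y_k\Big\|^2,\qquad R_n(a):=\sum_{k,l}a_ka_l\gamma_{k,n}\gamma_{l,n}r_{kl}^n\quad(n\ge2).$$
The sum is minimized at $a=b$, where it equals $e_1$. Set $\lambda(I):=\sum_{n\ge5}\gamma_n(I)^2$. This is positive for each bin, because its indicator is not a polynomial.

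**Lemma 8.1 (High degrees).** *Uniformly in $a$,*
$$\sum_{n\ge5}R_n(a)=(1+o(1))\sum_k\lambda(I_k)a_k^2.\tag{8.3}$$
*In particular, with $\lambda:=\min_I\lambda(I)$,*
$$e_1\ge(\lambda-o(1))\,T^2/d.\tag{8.4}$$
*Moreover, for $n_0\in\{2,3,4\}$,*
$$\Big(\sum_{n\ge n_0}e_n^2\Big)^{1/2}=O(T\rho^{n_0}).\tag{8.5}$$

*Proof.* For $n\ge5$, the matrix $(r_{kl}^n)$ has unit diagonal. Its off-diagonal absolute row sums are $O(d\rho^5)=o(1)$, uniformly in $n$, so its eigenvalues are $1+o(1)$. By Lemma 7.1,
$$\sum_{n\ge5}\gamma_{k,n}^2=\|\bar z_k\|^2-\sum_{n=1}^4\gamma_{k,n}^2=\lambda(I_k)+o(1).$$
This proves (8.3), and (8.4) follows by taking $a=b$. By (8.1) and the triangle inequality in $\ell^2$, the left side of (8.5) is at most $\sum_k|b_k||r_k|^{n_0}\|\bar z_k\|$. ∎

All our examples have the following form. There are a set $A\subset\{2,\dots,d\}$ of size $N\ge(d-1)/4$ and a number $\theta=\pm\rho$ such that
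$$x_k=\theta x_1+\zeta_k\qquad(k\in A),\tag{8.6}$$
where $\zeta$ is independent of $x_1$. The remaining features are independent of everything else, so that $r_k=0$ for them. Define the test vector
$$a^\circ_k:=\frac{s_k}{s_1N\theta\,\gamma_{k,1}}\quad(k\in A),\qquad a_k^\circ:=0\quad(k\notin A).$$
The $|\gamma_{k,1}|$ are bounded away from zero by Lemma 7.1 and Section 11.1.

**Lemma 8.2 (Averaging the other features).** *Under (8.6),*
$$R_1(a^\circ)\le\frac{\operatorname{Var}\big(\sum_{k\in A}\zeta_k\big)}{(s_1N\rho)^2},\tag{8.7}$$
*where the variance is taken under $\mathcal N(0,C)$. If the $\zeta_k$ are independent, then $e_1=O(1/(d\rho^2))$ and $T=O(1/\rho)$.*

*Proof.* The quantity $s_1^2R_1(a^\circ)$ is the variance under $Q$ of $x_1-(N\theta)^{-1}\sum_{k\in A}x_k$. Since $S\preceq C$, this gives (8.7).

If the $\zeta_k$ are independent, (8.7) is $O(1/(d\rho^2))$. Also $r_{kl}=O(\rho^2)$ for distinct $k,l\in A$. For $n\ge2$, the matrices $(r_{kl}^n)_{k,l\in A}$ therefore have norm at most $1+O(d\rho^4)=O(1)$. Hence
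$$\sum_{n\ge2}R_n(a^\circ)=O(\|a^\circ\|^2)=O(1/(d\rho^2)).$$
This bounds $e_1$, and (8.4) then bounds $T$. ∎

## 9 Proofs for weak correlations

### 9.1 Proof of Theorem 3.1

Here $d\rho^4=81$.

**The instance.** Given $\xi_1$, the other coordinates of $\xi$ are independent with law $\mathcal N(\rho\xi_1,1-\rho^2)$. A Taylor expansion gives, for each bin $I$,
$$\mathbb P(\xi_k\in I\mid\xi_1)=\tfrac14+\rho\xi_1\gamma_1(I)+O\big(\rho^2(1+\xi_1^2)\big).$$
Let $q>0$ be the upper quartile. With probability tending to one, $q\le\xi_1\le\log d$ and $\|\xi\|\le2\sqrt d$. By Hoeffding's inequality, also with probability tending to one, the fraction of indices $k\ge2$ with $I_k=I$ is
$$\tfrac14+\rho\xi_1\gamma_1(I)+O(\rho^2\log^2d)\tag{9.1}$$
for each $I$. Fix such a $\xi$. Assumptions H1 and H2 hold, and Lemma 8.2 gives $e_1=O(\rho^2)$ and $T=O(1/\rho)$.

**The normal equations.** The weight $\omega$ is a product over coordinates. Hence $x_2,\dots,x_d$ remain independent given $x_1$ under $Q$. By the symmetry of $S$, all the $r_k$ equal one number $r=\rho+O(\rho^2)$. Write
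$$\tilde z_k:=\mathbb E_Q[\bar z_k\mid y_1]=\sum_{n\ge1}\gamma_{k,n}r^nH_n(y_1),\qquad\eta_k:=\bar z_k-\tilde z_k,\qquad\tau_k:=\|\eta_k\|^2 .$$
The $\eta_k$ are orthogonal to each other and to all functions of $y_1$.

For $k\ge2$, the $k$th column of $C$ has squared norm at most $2+d\rho^4=O(1)$. Since $d^{-1/2}=O(\rho^2)$ and $\|\tilde z_k\|=O(\rho)$, Lemma 7.1 gives
$$\gamma_{k,n}=\gamma_n(I_k)+O(\rho^2)\quad(n\le4),\qquad\tau_k=\tfrac3{16}+O(\rho^2).$$
The equation $\langle e,\bar z_k\rangle=0$ reads $b_k\tau_k=\langle e,\tilde z_k\rangle$. By (8.5) with $n_0=3$,
$$b_k\tau_k=\gamma_{k,1}r\,e_1+\gamma_{k,2}r^2e_2+O(\rho^5).\tag{9.2}$$

Set $M_{nn'}:=d^{-1}\sum_{k\ge2}\gamma_{k,n}\gamma_{k,n'}/\tau_k$. We evaluate these averages with (9.1) and the table in Section 11.1. First, $M_{11}$ has a positive limit, and
$$M_{13}\to\tfrac43\sum_I\gamma_1(I)\gamma_3(I)<-0.079 .$$
Next, $\sum_I\gamma_1(I)\gamma_2(I)=0$ by symmetry, whereas $\sum_I\gamma_1(I)^2\gamma_2(I)>0$. We have
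$$M_{12}=\tfrac{16}3\rho\,\xi_1\sum_I\gamma_1(I)^2\gamma_2(I)+O(\rho^2\log^2d).$$
Therefore $0\le M_{12}=O(\rho\log d)$ for large $d$.

**The coefficient $\beta_1$.** Inserting (9.2) in (8.1) with $n=2$ yields
$$(1+dr^4M_{22})\,e_2=-dr^3M_{12}\,e_1+O(\rho^3).$$
Since $M_{22}\ge0$, we get $e_2\le O(\rho^3)$ and $|e_2|=O(\rho^2\log d)$. Equation (9.2) then simplifies to $b_k\tau_k=\gamma_{k,1}re_1+O(\rho^4\log d)$. Using (8.1) with $n=1$ and $n=3$,
$$1-e_1=dr^2M_{11}e_1+o(1),\qquad e_3=-dr^4M_{13}\,e_1+o(\rho^2).$$
The first relation shows that $e_1$ has exact order $\rho^2$.

The terms $n\ge4$ contribute $O(\rho^3)$ to $\Delta$ by (8.5), and $\gamma_{1,2}>0$. Consequently
$$\Delta\le\big(\gamma_{1,1}-81\,\gamma_{1,3}M_{13}+o(1)\big)e_1 .$$
For large $d$ we have $\gamma_{1,1}<0.32$ and $\gamma_{1,3}<-0.07$. As $81\times0.07\times0.079>0.44$, it follows that $\Delta\le-e_1/10$. The denominator in (8.2) is at most $1/4$, so $\beta_1\le-c\,d^{-1/2}$.

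**The other coefficients.** Let $e':=y_1-\sum_{j\ge1}(\beta_j/s_1)\bar z_j$ be the residual of the full regression. Then $\|e'\|\le\|e\|=O(\rho)$ and $\langle e',y_1\rangle=\|e'\|^2$. Since $z_1$ is a function of $y_1$, the equation $\langle e',\bar z_k\rangle=0$ gives, for $k\ge2$,
$$\beta_k\tau_k/s_1=\langle e',\tilde z_k\rangle=\gamma_{k,1}r\|e'\|^2+O(\rho^2\|e'\|)=O(\rho^3).$$
Hence $\beta_k=O(d^{-3/4})$. ∎

### 9.2 Proof of Theorem 3.2(i)

**Lower bound.** Suppose that $\rho(C)\le\rho$ and $\beta_1\le0$. By H1, $\gamma_{1,1}$ is bounded below by a positive constant. From $\Delta\le0$ and (8.5) with $n_0=2$, we get $e_1=O(T\rho^2)$. Comparing with (8.4) gives $T=O(d\rho^2)$. By (8.1),
$$1=e_1+O(T\rho)=O(d\rho^3).$$
For $\rho=cd^{-1/3}$ with $c$ small enough, this is impossible when $d$ is large.

**Upper bound.** Let $d\rho^3=K$, where $K\ge1$ is a constant. Some bin $I$ contains at least $(d-1)/4$ of $\xi_2,\dots,\xi_d$. Let $A$ be the set of the corresponding indices. For every quartile bin, $\gamma_1(I)\gamma_2(I)\ne0$. Take (8.6) with independent $\zeta_k$ of variance $1-\rho^2$, and give $\theta$ the sign of this product. Then $\rho(C)=\rho$, and Lemma 8.2 gives $e_1=O(\rho/K)$ and $T=O(1/\rho)$.

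Put $\kappa:=|\gamma_2(I)/\gamma_1(I)|>0$. By Lemma 7.1,
$$\gamma_{k,2}r_k^2=\kappa\rho\,\gamma_{k,1}r_k+O(\rho^3)$$
for $k\in A$, and this holds trivially for the other $k\ge2$. Therefore (8.1) gives $e_2=-\kappa\rho(1-e_1)+O(\rho^2)$. Using (8.5) with $n_0=3$,
$$\Delta=O(\rho/K)-\gamma_{1,2}\,\kappa\rho+O(\rho^2).$$
The coefficient $\gamma_{1,2}$ has a positive limit, and the implied constants do not depend on $K$. For $K$ large enough, $\Delta<0$ for all large $d$. ∎

### 9.3 Proof of Theorem 3.2(ii)

Let $d\rho^4=K$, where $K\in[1,81]$ is a constant. For both median bins, Lemma 7.1 and Section 11.1 give $\lambda(I)=\lambda=(3\pi-7)/(12\pi)$ and
$$|\gamma_{j,1}|=\frac{1+O(\rho)}{\sqrt{2\pi}},\qquad\gamma_{j,3}=-\frac{\gamma_{j,1}}{\sqrt6}+O(\rho),\qquad\gamma_{j,2},\gamma_{j,4}=O(\rho).\tag{9.3}$$
In particular, $\gamma_{1,2}e_2=O(T\rho^4)$ by (8.1). Together with (8.5), this yields
$$\Delta=\gamma_{1,1}\Big(e_1-\frac{e_3}{\sqrt6}\Big)+O(T\rho^4),\qquad\gamma_{1,1}>0.\tag{9.4}$$

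**Lower bound.** Suppose that $\rho(C)\le\rho$ and $\beta_1\le0$. By (8.1) and (9.3), $|e_3|\le(1+o(1))T\rho^3/\sqrt{12\pi}$. Hence (8.4) and (9.4) give
$$(\lambda-o(1))\frac{T^2}d\le e_1\le(1+o(1))\frac{T\rho^3}{6\sqrt{2\pi}} .$$
It follows that $T\le(1+o(1))\,d\rho^3/(6\lambda\sqrt{2\pi})$, and then that $e_1=o(1)$. By (8.1) again,
$$1-o(1)\le(1+o(1))\frac{T\rho}{\sqrt{2\pi}}\le(1+o(1))\frac{d\rho^4}{12\pi\lambda}=(1+o(1))\frac K{3\pi-7}.$$
If $K<3\pi-7$, this is impossible for large $d$.

**The extremal covariance.** Now let $K>3\pi-7$. Take $\Gamma\subset\mathbb F_2^{3i}$ from Theorem 11.1, and define
$$W_{vv'}:=\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}(-1)^{\sigma\cdot(v+v')}\qquad(v,v'\in\mathbb F_2^{3i}).$$
This is a Gram matrix with unit diagonal, and its other entries are $O(2^{-i})$. We can therefore choose $i$ so that these entries are at most $\rho$ in absolute value, while the size $N_0=2^{3i}$ is $O(\rho^{-3})$.

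By orthogonality of characters, $\sum_{v'}W_{vv'}^n$ is proportional to the number of $n$-tuples in $\Gamma$ that sum to zero. Since $0\notin\Gamma$ and the Cayley graph has no triangle,
$$\sum_{v'}W_{vv'}=\sum_{v'}W_{vv'}^3=0.\tag{9.5}$$

Let $A$ consist of $\lfloor(d-1)/N_0\rfloor$ blocks of $N_0$ indices, so that $N\sim d$. Extend $W$ to a block-diagonal matrix indexed by $A$. In (8.6), take $\theta=\rho$ and
$$\operatorname{Cov}(\zeta)=(1-\rho)W+(\rho-\rho^2)\mathrm I .$$
The resulting $C$ is a positive definite correlation matrix, and it depends on neither $\xi$ nor $\nu$. For distinct $k,l\in A$ we have $C_{kl}=\rho^2+(1-\rho)W_{kl}$, so $\rho(C)=\rho$.

By Lemma 7.1, $r_{kl}=W_{kl}+O(\rho^2)$ on $A\times A$. Thus $r_{kl}^3=W_{kl}^3+O(\rho^4)$ inside a block, with equality on the diagonal, and $r_{kl}=O(\rho^2)$ between blocks. Using (9.5), we obtain for each $k\in A$
$$\sum_{l\in A}r_{kl}^2=O(1/\rho),\qquad\sum_{l\in A}|r_{kl}|^3=O(1),\qquad\sum_{l\in A}r_{kl}^3=O(\rho).\tag{9.6}$$

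**Upper bound.** We evaluate the test vector $a^\circ$ degree by degree.

- For $n=1$, (9.5) gives $\operatorname{Var}(\sum_k\zeta_k)=N(\rho-\rho^2)$. By (8.7), $R_1(a^\circ)=O(1/(N\rho))$.
- For $n=2$ and $n=4$, (9.3) gives $a_k^\circ\gamma_{k,n}=O(1/N)$. By the first estimate in (9.6), $R_n(a^\circ)=O(1/(N\rho))$.
- For $n=3$, we have $a_k^\circ\gamma_{k,3}=-(1+O(\rho))/(\sqrt6N\rho)$ on $A$. By the last two estimates in (9.6), $R_3(a^\circ)=O(1/(N\rho))$.
- By (8.3), the degrees $n\ge5$ contribute $(1+o(1))\,2\pi\lambda/(N\rho^2)$.

Summing these terms,
$$e_1\le(1+o(1))\frac{3\pi-7}{6K}\,\rho^2 ,$$
and so $T=O(1/\rho)$ by (8.4).

Finally, $\gamma_{k,3}r_k^3=-(\rho^2/\sqrt6)\,\gamma_{k,1}r_k+O(\rho^4)$ for all $k\ge2$. By (8.1), $e_3=(\rho^2/\sqrt6)(1-e_1)+O(\rho^3)$. Substituting in (9.4),
$$\Delta\le\frac{\gamma_{1,1}\rho^2}6\Big(\frac{3\pi-7}K-1+o(1)\Big),$$
which is negative for large $d$. In both bounds, $K$ can be taken arbitrarily close to $3\pi-7$. ∎

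## 10 Proofs for strong correlations

Let $D_{jk}:=\|u_j-u_k\|$. If $\sum_ka_k=0$ and $Da$ is a constant vector, then $a^\top Da=0$, and Theorem 11.2 forces $a=0$. Hence (3.3), viewed as $d$ linear equations in $d$ unknowns, is nonsingular.

### 10.1 Proof of Theorem 3.3

For small $\varepsilon$, all the bins $I_j$ equal $I$. Let $\partial I$ be the nonempty set of finite endpoints of $I$. We claim that, for every Lipschitz function $\chi$,
$$\frac1\varepsilon\,\mathbb E_Q\big[\chi(x)z_j(1-z_k)\big]\longrightarrow\frac{D_{jk}}{\sqrt{2\pi}}\sum_{a\in\partial I}\psi(a)\chi(a,\dots,a).\tag{10.1}$$

To prove this, fix $g$. As a function of $h$, the feature $x_j$ crosses the level $a$ at
$$h_j(a)=a-\varepsilon\langle u_j,g\rangle+O\big(\varepsilon^2(1+\|g\|)\big).$$
The set of $h$ where $z_j=1$ and $z_k=0$ is contained in the intervals between $h_j(a)$ and $h_k(a)$, for $a\in\partial I$. As $\varepsilon\to0$, its part near a left endpoint has length $\varepsilon\langle u_j-u_k,g\rangle_++o(\varepsilon)$. Its part near a right endpoint has length $\varepsilon\langle u_k-u_j,g\rangle_++o(\varepsilon)$.

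Let $\varphi$ be the standard Gaussian density. On the part near $a$, the integrand $\chi(x)\varphi(h)\omega(x)/\mathbb E\omega$ tends to $\chi(a,\dots,a)\psi(a)$. For all $g$, the lengths are $O(\varepsilon(1+\|g\|))$. The integrand is $O(1+\|g\|)$, because $\omega\le1$ and $\mathbb E\omega$ has a positive limit. Dominated convergence in $g$ and the identity $\mathbb E\langle u,g\rangle_+=\|u\|/\sqrt{2\pi}$ prove (10.1).

The limit in (10.1) is symmetric in $j$ and $k$. Taking $\chi=1$ and $\chi=f$, we obtain, for some $\kappa>0$,
$$\mathbb E_Q(z_j-z_k)^2=2\kappa\varepsilon D_{jk}+o(\varepsilon),\qquad\mathbb E_Q(z_j-z_k)=o(\varepsilon),\qquad\operatorname{Cov}_Q(z_j-z_k,f)=o(\varepsilon).$$
Set $V_\varepsilon:=\operatorname{Var}_Q(z_1)$ and $F_\varepsilon:=\operatorname{Cov}_Q(z_1,f)$. The $z_j$ are Bernoulli variables whose means differ by $o(\varepsilon)$, so their variances are $V_\varepsilon+o(\varepsilon)$. It follows that
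$$\operatorname{Cov}_Q(z_j,z_k)=V_\varepsilon-\kappa\varepsilon D_{jk}+o(\varepsilon),\qquad\operatorname{Cov}_Q(z_j,f)=F_\varepsilon+o(\varepsilon).$$
By dominated convergence, $V_\varepsilon\to V:=\operatorname{Var}_\psi(\mathbf 1_I)>0$ and $F_\varepsilon\to BV$.

In the system $\operatorname{Cov}_Q(z)\beta=\operatorname{Cov}_Q(z,f)$, keep the first equation. Subtract it from each of the others and divide these by $\varepsilon$. The coefficients of the resulting system converge to those of
$$V\sum_k\beta_k=BV,\qquad\kappa\big((D\beta)_1-(D\beta)_j\big)=0\quad(2\le j\le d).$$
This limit is nonsingular, and its solution is $Bw$. Hence $\operatorname{Cov}_Q(z)$ is invertible for small $\varepsilon$, and $\beta\to Bw$. ∎

### 10.2 Proof of Theorem 3.4

Relabel and translate the points so that the point of interest is $u_0=0$ and the others are $u_1,\dots,u_N$. For $1\le k,l\le N$, set
$$\ell_k:=\|u_k\|>0,\qquad\Lambda_{kl}:=\ell_k+\ell_l-\|u_k-u_l\| .$$
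The matrix $\Lambda$ is positive definite. This follows from Theorem 11.2, applied to $(a_1,\dots,a_N)$ extended by $a_0=-\sum_ka_k$. Substituting $w_0=1-\sum_{k\ge1}w_k$ in (3.3) gives $\sum_l\Lambda_{kl}w_l=\ell_k$.

Choose a basis $v_1,\dots,v_N$ of $\mathbb R^N$ with Gram matrix $\Lambda$. Define $X,Y\in\mathbb R^N$ by $\langle X,v_k\rangle=\ell_k$ and $\langle Y,v_k\rangle=1$ for all $k$. Then $X=\sum_kw_kv_k$, and therefore
$$\langle X,Y\rangle=1-w_0 .$$

**A quadratic identity.** Squaring $\|u_k-u_l\|=\ell_k+\ell_l-\Lambda_{kl}$ gives
$$(\ell_k+\ell_l)\Lambda_{kl}=\ell_k\ell_l+\langle u_k,u_l\rangle+\tfrac12\Lambda_{kl}^2 .$$
For $a\in\mathbb R^N$, consider the symmetric matrix $U:=\sum_ka_kv_kv_k^\top$. We have $UX=\sum_ka_k\ell_kv_k$ and $UY=\sum_ka_kv_k$. Multiply the identity by $a_ka_l$, sum over $k$ and $l$, and drop the nonnegative term $\|\sum_ka_ku_k\|^2$. This gives
$$2\langle UX,UY\rangle\ge\langle UX,Y\rangle^2+\tfrac12\|U\|_{\mathrm F}^2.\tag{10.2}$$

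**Lower bound.** Take $a_k=w_k/\ell_k$. Then $UX=X$, and both inner products in (10.2) equal $1-w_0$. The inequality becomes
$$w_0^2\le1-\tfrac12\|U\|_{\mathrm F}^2 .$$
Since $U$ has the eigenvalue $1$, we get $w_0^2\le1/2$. Equality would force all other eigenvalues to vanish, and so $\operatorname{tr}U=1$. But $\operatorname{tr}U=\sum_k2a_k\ell_k=2(1-w_0)$, which would give $w_0=1/2$, a contradiction. Hence $w_0>-1/\sqrt2$.

**Upper bound.** Dilating the points by a factor $s$ leaves $w$ unchanged. It multiplies $\|X\|^2=\ell^\top\Lambda^{-1}\ell$ by $s$ and divides $\|Y\|^2=\mathbf 1^\top\Lambda^{-1}\mathbf 1$ by $s$. We may thus assume that $\|X\|=\|Y\|$, so that $Z_+:=X+Y$ and $Z_-:=X-Y$ are orthogonal.

If $Z_-=0$, then $\ell_1=1$ and $1=\langle X,v_1\rangle^2\le2\|X\|^2=2(1-w_0)$, as required.

Suppose that $Z_-\ne0$. Since $UZ_+=\sum_ka_k(\ell_k+1)v_k$ and the $v_k$ form a basis, we can choose $a$ with $UZ_+=Z_-$. By symmetry, $\langle UZ_-,Z_+\rangle=\|Z_-\|^2$. The two off-diagonal entries of $U$ along the orthonormal vectors $Z_\pm/\|Z_\pm\|$ therefore equal $\|Z_-\|/\|Z_+\|$. Hence
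$$\|U\|_{\mathrm F}^2\ge\frac{2\|Z_-\|^2}{\|Z_+\|^2},\qquad\|UZ_-\|\ge\frac{\|Z_-\|^2}{\|Z_+\|}.$$
By (10.2) and polarization,
$$\frac{2\|Z_-\|^2}{\|Z_+\|^2}\le4\langle UX,UY\rangle=\|UZ_+\|^2-\|UZ_-\|^2\le\|Z_-\|^2-\frac{\|Z_-\|^4}{\|Z_+\|^2}.$$
Multiplying by $\|Z_+\|^2/\|Z_-\|^2$ gives $2\le\|Z_+\|^2-\|Z_-\|^2=4(1-w_0)$, that is, $w_0\le1/2$.

**Sharpness.** The share $w_1$ in (4.1) tends to $-1/\sqrt2$ as $N\to\infty$. For any number of collinear points, (3.3) is solved by giving $1/2$ to each endpoint and $0$ to the other points. The set of configurations of $d$ distinct points in $\mathbb R^d$ is connected, and $w$ is continuous on it. Every intermediate value therefore occurs. ∎

## 11 Technical lemmas

### 11.1 Hermite coefficients

Let $\mathrm{He}_n$ be the monic Hermite polynomials and $H_n:=\mathrm{He}_n/\sqrt{n!}$. For jointly Gaussian standard variables $y,y'$ with correlation $r$, Mehler's formula states that
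$$\mathbb E[H_n(y')\mid y]=r^nH_n(y),\qquad\mathbb E[H_n(y)H_{n'}(y')]=r^n\,\mathbf 1\{n=n'\}.\tag{11.1}$$
Since $(\mathrm{He}_{n-1}\varphi)'=-\mathrm{He}_n\varphi$, we have for $n\ge1$
$$\gamma_n([a,b))=\frac{\mathrm{He}_{n-1}(a)\varphi(a)-\mathrm{He}_{n-1}(b)\varphi(b)}{\sqrt{n!}},\qquad\gamma_n(-I)=(-1)^n\gamma_n(I).$$
With $q=0.67449\ldots$, this gives the following values. Decimals are rounded to four places.

| Bin | $\gamma_1$ | $\gamma_2$ | $\gamma_3$ |
|---|---|---|---|
| $[0,\infty)$ | $1/\sqrt{2\pi}$ | $0$ | $-1/\sqrt{12\pi}$ |
| $[q,\infty)$ | $0.3178$ | $0.1516$ | $-0.0707$ |
| $[0,q)$ | $0.0812$ | $-0.1516$ | $-0.0922$ |

For the median bins, $\gamma_4=0$ as well. Parseval's identity then gives
$$\lambda=\frac14-\frac1{2\pi}-\frac1{12\pi}=\frac{3\pi-7}{12\pi}.$$

### 11.2 External results

**Theorem 11.1 (Alon, 1994).** *There is an absolute constant $c_0$ with the following property. For every sufficiently large integer $i$ not divisible by $3$, there is a set $\Gamma\subset\mathbb F_2^{3i}\setminus\{0\}$ of size $2^{i-1}(2^{i-1}-1)$ whose Cayley graph is triangle-free and whose nontrivial eigenvalues satisfy*
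$$\Big|\sum_{\sigma\in\Gamma}(-1)^{\sigma\cdot v}\Big|\le c_0\,2^i\qquad(v\ne0).$$

**Theorem 11.2 (Schoenberg, 1937).** *Let $u_1,\dots,u_d$ be distinct points of a Euclidean space. If $a\ne0$ and $\sum_ka_k=0$, then $\sum_{j,k}a_ja_k\|u_j-u_k\|<0$.*
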